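# A short proof of the Feige–Krauthgamer bounds for the Lovász–Schrijver relaxations on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Krauthgamer proved that $r$ rounds of the semidefinite Lovász–Schrijver operator give the maximum independent set problem on $G_{n,1/2}$ a value of roughly $\sqrt{n/2^r}$, for $1\le r=o(\log n)$. We give a short, self-contained proof. Both bounds follow by direct induction from one condition on the $\pm1$ adjacency matrix, and that condition is verified by counting walks. No result on random matrices or on the theta function is quoted. The proof also sharpens the statement: almost surely, for all $1\le r\le\log_2 n-5\log_2\log_2 n$, the value lies between $1-o(1)$ and $4+o(1)$ times $\sqrt{n/2^{r+1}}$.

## 1 Introduction

A set of vertices in a graph $G(V,E)$ is *independent*, or *stable*, if it contains no edge. The largest size of such a set is denoted $\alpha(G)$. In the random graph $G_{n,1/2}$, each pair among $n$ vertices is an edge independently with probability $1/2$. There $\alpha(G)$ is about $2\log_2 n$ *almost surely*, meaning with probability tending to 1. The upper bounds on $\alpha(G)$ that are known to be efficiently computable are much larger.

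**The theta function.** The basic semidefinite bound on $\alpha(G)$ is the function $\vartheta(G)$ of Lovász [Lov79]. Juhász [Juh82] showed that it is almost surely of order $\sqrt n$ on $G_{n,1/2}$. Potechin and Xu [PX26] recently determined it to be $(1+o(1))\sqrt n$. They also record, as folklore, that the norm of the $\pm1$ adjacency matrix already places it between about $\sqrt n/2$ and $2\sqrt n$.

**The Lovász–Schrijver relaxations.** Lovász and Schrijver [LS91] introduced an operator $N_+$ that tightens a convex relaxation of a 0-1 program. Applying it $r$ times to the standard linear relaxation FRAC of the independent set problem gives a relaxation $N_+^r(\mathrm{FRAC})$. The least $r$ for which this is the convex hull of the stable sets is the *$N_+$-rank* of the graph.

Feige and Krauthgamer [FK03] proved that for fixed $0<\delta<2$ and $1\le r=o(\log n)$, the value of $N_+^r(\mathrm{FRAC})$ on $G_{n,1/2}$ almost surely lies between

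$$\sqrt{n/(2+\delta)^{r+1}}\qquad\text{and}\qquad 4\sqrt{n/(2-\delta)^{r+1}}. \tag{1}$$

Their proof covers $r\le\epsilon'\log n$ for a small $\epsilon'=\epsilon'(\delta)>0$, and also a stronger operator $N_{\mathrm{FR}+}$. They deduced that the rank is almost surely $\Theta(\log n)$. (At $r=0$ the value is at least $n/2$, so the lower bound is trivial and the upper bound does not apply.)

**Earlier proofs.** The lower bound of [FK03] normalizes Gram vectors and tracks the resulting errors through two-sided degree estimates. It relies on a series of structural lemmas, which show that the operators preserve down-monotonicity and commute with fixing and deleting coordinates. The upper bound uses the theta function and a contraction lemma of [LS91]. Both halves need the eigenvalue bound of Füredi and Komlós [FK81], with the concentration estimate of Krivelevich and Vu [KV00].

Rajendran [Raj18, Section 2.3] gave a simplified proof of the upper bound for the stronger sum-of-squares hierarchy. It keeps the hypotheses on degrees and on the theta function, and quotes [FK03] for their validity in a random graph. We are not aware of an earlier simplification of the lower bound.

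**Our results.** We prove the following form of the theorem. All logarithms are to base 2.

**Theorem 1.1.** *Fix $\epsilon>0$. Almost surely, for all integers $1\le r\le\log n-5\log\log n$, the values of $N_+^r(\mathrm{FRAC})$ and $N_{\mathrm{FR}+}^r(\mathrm{FRAC})$ on $G_{n,1/2}$ lie between*

$$(1-\epsilon)\sqrt{n/2^{r+1}}\qquad\text{and}\qquad(4+\epsilon)\sqrt{n/2^{r+1}}.$$

Taking $\epsilon=\delta/4$ gives (1), because $(r+1)/2\ge1$ and

$$(1+\delta/2)^{-1}\le 1-\delta/4,\qquad 4+\delta/4\le 4(1-\delta/2)^{-1}.$$

Thus Theorem 1.1 contains the result of [FK03] for both operators, with any fixed $\epsilon'<1$. It also gives explicit bounds on the rank.

**Theorem 1.2.** *Almost surely, the $N_+$-rank and the $N_{\mathrm{FR}+}$-rank of $G_{n,1/2}$ lie between $\log n-5\log\log n$ and $2\log n$.*

**Techniques and their sources.** Three choices make the proof short.

1. For the lower bound, we prove feasibility of all vectors with small enough fractional coordinates, using one explicit matrix. This removes the Gram vectors, the degree estimates and the structural lemmas. The matrix has the pattern found in [FK03]: zero on edges, and twice the product of the coordinates on non-edges. Induction over a family of points is the usual protection-matrix method, see e.g. [ABLT06].

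2. For the upper bound, we use the Cauchy–Schwarz recursion of [LS91], as do [FK03] and [Raj18]. We apply it to sums over subsets of one fixed graph, and end it with the folklore eigenvalue bound. It then needs only the hypothesis already used for the lower bound.

3. To verify this hypothesis, we compute one moment, averaging over a random vertex set and the signs inside it together. This replaces both the eigenvalue concentration and the Chernoff bounds. Encoding walks step by step goes back to [FK81], and charging a vertex at its first and last appearances is used in [HKPX23]. The observation that the last exit from a vertex is forced is adapted from an operator argument of Fang [Fan26], as presented by Meller [Mel26, Section 4].

**Organization.** Section 2 defines the operators. Section 3 proves the lower bound (Section 3.1), the upper bound (Section 3.2) and the estimate for random graphs (Section 3.3). Appendix A reproves the known bound of $\alpha(G)$ on the rank, which is needed only for Theorem 1.2.

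**Preliminaries.** Let $V=\{1,\dots,n\}$. For a vector $x$ and $W\subseteq V$, write $x(W)=\sum_{i\in W}x_i$. For $T\subseteq V$, let $\Gamma(T)$ be the set of vertices with a neighbor in $T$, and let

$$V_T=V\setminus(T\cup\Gamma(T)).$$

We write $T+i$ for $T\cup\{i\}$. For $i\in V_T$, the set $V_{T+i}$ is obtained from $V_T$ by removing $i$ and its neighbors.

Let $A$ be the $n\times n$ matrix with zero diagonal in which, for $i\ne j$, the entry $A_{ij}$ is $-1$ if $ij\in E$ and $+1$ otherwise. Let $A_T$ be its principal submatrix on $V_T$. We denote the spectral norm by $\|A_T\|$, and take it to be 0 if $V_T$ is empty. The notation $Y\succeq0$ means that $Y$ is symmetric and positive semidefinite.

## 2 The matrix-cut operators

We work in $\mathbb R^{n+1}$, with unit vectors $e_0,e_1,\dots,e_n$. The *test vectors* are

$$e_i\quad(i\in V),\qquad f_U=e_0-\sum_{i\in U}e_i\quad(U\text{ a single vertex or an edge}).$$

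Let FR be the cone of all $x$ with $w^Tx\ge0$ for every test vector $w$. Its section at $x_0=1$ is FRAC.

For a convex cone $K\subseteq\mathrm{FR}$, the cone $N_{\mathrm{FR}+}(K)$ consists of the vectors $Ye_0$, where $Y$ is a matrix indexed by $0,\dots,n$ such that

- **(a)** $Y\succeq0$;
- **(b)** $Y_{ii}=Y_{0i}$ for all $i\in V$;
- **(c)** $Yw\in K$ for every test vector $w$.

The cone $N_+(K)$ is defined in the same way, except that (c) is required only for the vectors $e_i$ and $f_{\{i\}}$. (In [FK03], graphs have no isolated vertices and the tests $f_{\{i\}}$ are omitted from $N_{\mathrm{FR}+}$. This gives the same operator, since $f_{\{i\}}=f_{\{i,j\}}+e_j$.)

Write $K_r=N_+^r(\mathrm{FR})$ and $\tilde K_r=N_{\mathrm{FR}+}^r(\mathrm{FR})$, with $K_0=\tilde K_0=\mathrm{FR}$. Both sequences of convex cones decrease with $r$, because $Ye_0=Ye_i+Yf_{\{i\}}$. By the definitions, $\tilde K_r\subseteq K_r$. The two relaxations in Theorem 1.1 are the sections of these cones at $x_0=1$, and their *value* is the maximum of $x(V)$.

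## 3 The relaxations on a random graph

For an integer $r\ge1$ and a real $L>0$, consider the following condition on a graph:

$$1+\|A_T\|\le L\,2^{-|T|/2}\qquad\text{for all }T\subseteq V\text{ with }|T|<r. \tag{2}$$

This condition bounds the value from both sides, and a random graph satisfies it with $L$ close to $2\sqrt n$.

**Theorem 3.1.** *If $G$ satisfies (2) and $L\ge7\cdot2^{(r-1)/2}$, then the value of $\tilde K_r$ is at least $2^{-(r-1)/2}\,n/L$.*

**Theorem 3.2.** *If $G$ satisfies (2), then the value of $K_r$ is at most $2^{-(r-1)/2}L+r-1$.*

**Theorem 3.3.** *Fix $0<\eta\le1$. Almost surely, $G_{n,1/2}$ satisfies (2) with $L=(2+3\eta)\sqrt n$ for all $1\le r\le\log n-5\log\log n$.*

*Proof of Theorem 1.1.* Take $L=(2+3\eta)\sqrt n$. In the stated range $n/2^r\ge\log^5n$. Hence $L\ge7\cdot2^{(r-1)/2}$ for large $n$, and $r=o(\sqrt{n/2^{r+1}})$ uniformly in $r$. Since $\tilde K_r\subseteq K_r$, the three theorems place both values between

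$$\frac{2}{2+3\eta}\sqrt{n/2^{r+1}}\qquad\text{and}\qquad(4+6\eta+o(1))\sqrt{n/2^{r+1}}.$$

Choose $\eta$ small in terms of $\epsilon$. $\square$

*Proof of Theorem 1.2.* The expected number of stable sets of size $s=\lceil2\log n\rceil$ is $\binom ns2^{-s(s-1)/2}\le2^{s/2}/s!$, which tends to 0. So $\alpha(G)\le2\log n$ almost surely, and Lemma A.1 gives the upper bound. At $r=\lfloor\log n-5\log\log n\rfloor$, Theorem 1.1 shows that both values are $\Omega(\log^{5/2}n)$. They exceed $\alpha(G)$, so both ranks exceed $r$. $\square$

### 3.1 The lower bound

Let $T$ be a stable set. Call $x\in\mathbb R^{n+1}$ a *$(T,t)$-point* if

$$x_0=1,\qquad x_i=1\ \text{ on }T,\qquad x_i=0\ \text{ on }\Gamma(T),\qquad0\le x_i\le t\ \text{ on }V_T.$$

We shall see that one round either adds a vertex to $T$ and doubles $t$, or keeps $T$ and increases $t$ by a factor of at most $\sqrt2$.

*Proof of Theorem 3.1.* We prove the following statement by induction on $q$.

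> If $T$ is stable, $|T|+q\le r$ and $t=2^{(|T|-q+1)/2}/L$, then every $(T,t)$-point is in $\tilde K_q$.

The theorem follows by taking $T=\emptyset$, $q=r$ and $x_i=t$ for all $i\in V$.

For $q=0$ we have $t\le2^{(r+1)/2}/L\le2/7$. A $(T,t)$-point with $t\le1/2$ satisfies all the constraints of FR.

Now let $q\ge1$. Then $|T|<r$ and $t\le2^{|T|/2}/L$, so the hypotheses give

$$t\le1/7\qquad\text{and}\qquad t\,(1+\|A_T\|)\le1. \tag{3}$$

By induction, $\tilde K_{q-1}$ contains all $(T,\sqrt2\,t)$-points, and all $(T+i,2t)$-points for $i\in V_T$.

Given a $(T,t)$-point $x$, define $Y_{ij}=x_ix_j$ for $0\le i,j\le n$, except that for $i,j\in V_T$ we put

$$Y_{ij}=\begin{cases}x_i&\text{if }i=j,\\ 0&\text{if }ij\in E,\\ 2x_ix_j&\text{otherwise.}\end{cases}$$

Then $Ye_0=x$. Condition (b) holds because $x$ is 0-1 outside $V_T$.

For (a), let $D$ be the diagonal matrix with entries $x_i$, $i\in V_T$. The matrix $Y-xx^T$ vanishes outside the block $V_T\times V_T$. By (3) we have $x_i-x_i^2\ge\|A_T\|x_i^2$ on $V_T$, so this block is

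$$DA_TD+D-D^2\ \succeq\ D\,(A_T+\|A_T\|I)\,D\ \succeq\ 0.$$

It remains to check (c).

*The vectors $e_i$.* If $i\notin V_T$, then $Ye_i=x_ix$, and $x$ is a $(T,\sqrt2\,t)$-point. If $i\in V_T$, the definition of $Y$ shows that $Ye_i$ is $x_i$ times a $(T+i,2t)$-point. In both cases $Ye_i\in\tilde K_{q-1}$.

*The vectors $f_U$.* Let $y=Yf_U$, so that $y_j=x_j-\sum_{i\in U}Y_{ij}$. If $U$ meets $T$, then $U$ is disjoint from $V_T$ and $x(U)=1$, so $y=0$. Otherwise $x(U)\le2t$, and the coordinates of $y$ are as follows.

- For $j\notin V_T$, including $j=0$, we have $y_j=(1-x(U))\,x_j$.
- For $j\in V_T\setminus U$, we have $0\le Y_{ij}\le2x_ix_j$ for $i\in U$. Hence $0\le(1-4t)x_j\le y_j\le x_j$.
- For $j\in V_T\cap U$, we have $y_j=0$. Indeed $Y_{jj}=x_j$, and the other vertex $i$ of $U$, if there is one, has $Y_{ij}=0$.

Since $1/(1-x(U))\le7/5<\sqrt2$, the vector $y/(1-x(U))$ is a $(T,\sqrt2\,t)$-point. Thus $y\in\tilde K_{q-1}$, and so $x\in\tilde K_q$. $\square$

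### 3.2 The upper bound

Let $q\ge1$ and $x\in K_q$, and let $Y$ be a matrix as in the definition of $N_+$, with $Ye_0=x$. The column $Ye_i$ lies in $K_{q-1}\subseteq\mathrm{FR}$, and its coordinates $0$ and $i$ both equal $x_i$. The constraints of FR therefore force

$$Y_{ij}=0\qquad\text{for }ij\in E. \tag{4}$$

Also, the Cauchy–Schwarz inequality for $Y\succeq0$ gives, for any $W\subseteq V$,

$$x(W)^2\le x_0\sum_{i,j\in W}Y_{ij}. \tag{5}$$

*Proof of Theorem 3.2.* Put $\lambda=2^{-(r-1)/2}L$. We prove by induction on $q=1,\dots,r$ that

$$x(V_T)\le(\lambda+q-1)\,x_0\qquad\text{for all }x\in K_q\text{ and }|T|=r-q.$$

The case $q=r$ is the theorem. By (5), it suffices to show that

$$\sum_{i,j\in V_T}Y_{ij}\le(\lambda+q-1)\,x(V_T).$$

For $q=1$, let $Y_T\succeq0$ be the principal submatrix of $Y$ on $V_T$. By (4), it vanishes wherever $I+A_T$ differs from 1. Using (2), we get

$$\sum_{i,j\in V_T}Y_{ij}=\operatorname{tr}\big((I+A_T)Y_T\big)\le(1+\|A_T\|)\operatorname{tr}Y_T\le\lambda\,x(V_T).$$

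For $q\ge2$ and $i\in V_T$, apply the induction hypothesis to the vector $Ye_i\in K_{q-1}$ and the set $T+i$. Together with (4), it gives

$$\sum_{j\in V_T}Y_{ij}=x_i+\sum_{j\in V_{T+i}}Y_{ij}\le x_i+(\lambda+q-2)\,x_i.$$

Summing over $i\in V_T$ completes the proof. $\square$

### 3.3 The norm condition in a random graph

Theorem 3.3 follows from a single moment estimate.

**Lemma 3.1.** *Fix $T\subseteq V$ and put $m=n/2^{|T|}$. In $G_{n,1/2}$, for every integer $k\ge1$,*

$$\mathbb E\operatorname{tr}A_T^{2k}\le m\,(2\sqrt m+2k)^{2k}.$$

*Proof.* Expand the trace over closed walks $v_0,v_1,\dots,v_{2k}=v_0$ in the complete graph on $V\setminus T$. A walk contributes the product of the signs $A_{v_{j-1}v_j}$ if all its vertices lie in $V_T$, and zero otherwise. The events $v\in V_T$, for $v\notin T$, have probability $m/n$ each. They are independent of one another and of the signs inside $V\setminus T$. So the expected contribution is zero unless the walk is *even*, meaning that it uses every edge an even number of times. An even walk with $d$ distinct vertices has expected contribution $(m/n)^d$.

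Consider the step at which an even walk leaves a vertex $v\ne v_0$ for the last time. After this step, every edge at $v$ has been used an even number of times. Before it, therefore, exactly one edge at $v$ had been used an odd number of times, and the step follows that edge. So *a last exit is determined by the earlier steps*, and it leads to a vertex already visited.

List the $d\le2k$ vertices of the walk in order of first visit. Encode the walk by a word with one letter per step:

- the letter $+$ if the step enters a vertex for the first time;
- the letter $-$ if it is the last exit from a vertex other than $v_0$;
- otherwise, the position in the list of the vertex it enters, a number in $\{1,\dots,2k\}$.

The word and the list together determine the walk. Each of the letters $+$ and $-$ occurs exactly $d-1$ times, so the word determines $d$. There are at most $n^d$ lists, so the walks with a given word contribute at most

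$$n^d(m/n)^d=m\,(\sqrt m)^{2(d-1)}.$$

Give weight $\sqrt m$ to each of $+$ and $-$, and weight 1 to each of the $2k$ numbers. The last expression is $m$ times the product of the weights of the letters in the word. Summing over all words of length $2k$ gives $m(2\sqrt m+2k)^{2k}$. $\square$

*Proof of Theorem 3.3.* Let $k=\lceil\eta^{-1}\log^2n\rceil$. Since $1+\eta\ge2^\eta$, we have $(1+\eta)^{2k}\ge n^{2\log n}$. Fix $T$ with $|T|\le\log n-5\log\log n$, and let $m=n/2^{|T|}$. As $\|A_T\|^{2k}\le\operatorname{tr}A_T^{2k}$, Lemma 3.1 and Markov's inequality give

$$\mathbb P\Big[\|A_T\|\ge(1+\eta)(2\sqrt m+2k)\Big]\le m\,(1+\eta)^{-2k}\le n^{1-2\log n}.$$

There are at most $n^{1+\log n}$ such sets $T$, so almost surely none of these events occurs. Finally, $m\ge\log^5n$ implies $k=o(\sqrt m)$ uniformly in $T$. For large $n$ we therefore have

$$1+(1+\eta)(2\sqrt m+2k)\le(2+3\eta)\sqrt m,$$

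which gives (2). $\square$

## References

[ABLT06] S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2:19–51, 2006.

[Fan26] Y. Fang. Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint, 2026. Cited through [Mel26].

[FK81] Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1(3):233–241, 1981.

[FK03] U. Feige and R. Krauthgamer. The probable value of the Lovász–Schrijver relaxations for maximum independent set. *SIAM J. Comput.*, 32(2):345–370, 2003.

[HKPX23] J.-T. Hsieh, P. K. Kothari, A. Potechin, and J. Xu. Ellipsoid fitting up to a constant. In *50th International Colloquium on Automata, Languages, and Programming*, 2023.

[Juh82] F. Juhász. The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs. *Combinatorica*, 2(2):153–155, 1982.

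[KV00] M. Krivelevich and V. H. Vu. Approximating the independence number and the chromatic number in expected polynomial time. In *27th International Colloquium on Automata, Languages and Programming*, pages 13–24, 2000.

[Lov79] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25(1):1–7, 1979.

[LS91] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.*, 1(2):166–190, 1991.

[Mel26] R. Meller. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522, 2026.

[PX26] A. Potechin and J. Xu. Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064, 2026.

[Raj18] G. Rajendran. *Combinatorial optimization via the sum of squares hierarchy*. Master's thesis, University of Chicago, 2018. arXiv:2208.04374.

## A An upper bound on the rank

The following known bound is a weighted version of the recursion in Section 3.2. Theorem 1.1 does not depend on it.

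**Lemma A.1** (Lovász and Schrijver [LS91]). *The $N_+$-rank and the $N_{\mathrm{FR}+}$-rank of a graph $G$ are at most $\alpha(G)$.*

*Proof.* The incidence vector $x$ of a stable set, with $x_0=1$, lies in every $\tilde K_q$, as the matrix $Y=xx^T$ shows by induction. The convex hull of the stable sets is down-monotone, so it is described by nonnegativity and by inequalities with nonnegative coefficients. It suffices to show that each such inequality holds on $K_{\alpha(G)}$.

Fix weights $a_i\ge0$, and let $b_T$ be the largest weight of a stable subset of $V_T$. We claim that if $V_T$ contains no stable set of more than $q$ vertices, then every $x\in K_q$ satisfies

$$z:=\sum_{i\in V_T}a_ix_i\le b_T\,x_0.$$

For $q=0$ the set $V_T$ is empty. For $q\ge1$ and $i\in V_T$, the induction hypothesis applies to $Ye_i$ and $T+i$, and we have $a_i+b_{T+i}\le b_T$. By Cauchy–Schwarz and (4),

$$z^2\le x_0\sum_{i,j\in V_T}a_ia_jY_{ij}\le x_0\sum_{i\in V_T}a_ix_i\,(a_i+b_{T+i})\le b_T\,x_0\,z.$$

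This proves the claim. Take $T=\emptyset$ and $q=\alpha(G)$. $\square$
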